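# Near-Tight Bounds for Private $k$-Clustering with Visible Data Access

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of its input an $(\varepsilon,\delta)$-differentially private (DP) algorithm for Euclidean $k$-means or $k$-median must read when its access pattern is published along with its output. Suppose the algorithm touches a $\rho$ fraction of $n$ points in the unit ball of $\mathbb R^d$ and makes $\phi nd$ adaptive linear measurements of them. For constant approximation ratio, $2\le k\le n/C$, $d\ge C\log n$, $\varepsilon\le1$ and $\delta\le c/n$, we prove that its additive error is
$$\Omega\left(\min\left\{n,\ \frac{k\sqrt d}{\varepsilon\sqrt{\rho\phi}}\right\}\right),$$
even if it may output $e^{cd}$ centers. For $\rho/d\le\phi\le\rho$, we match this up to polylogarithmic factors with an $O(1)$-approximation that reads one non-adaptive batch of coordinates. So under visible access, the near-linear running time of Cohen-Addad, Epasto, Mirrokni, Narayanan and Zhong is necessary for optimal error, and we determine how many reads a larger error saves.

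The method also applies to ordinary DP, with no condition on access. For $k\ge3$, $d^{-1/2}\le\gamma\le c$, $n\ge k/\gamma^2$ and the same range of $d,\varepsilon,\delta$, a private coreset with relative error $\gamma$ has additive error $\Omega(\min\{\gamma n,\ k\sqrt d/(\gamma\varepsilon)\})$.

## 1 Introduction

Given $n$ points $\mathcal X$ in the unit ball of $\mathbb R^d$, the $k$-median ($p=1$) and $k$-means ($p=2$) problems ask for $k$ centers $\mathcal C$ minimizing $\sum_{x\in\mathcal X}\mathrm{dist}(x,\mathcal C)^p$. A private algorithm must incur an additive error on top of its approximation ratio. For constant ratio, the best possible additive error is about $k\sqrt d/\varepsilon$ [CNX21, DHS24, PTU24].

Cohen-Addad et al. [CEM+22] showed that private clustering is also scalable. They obtain ratio $O(1)$ and additive error roughly $k^{2.5}+k^{1.01}\sqrt d$ in a constant number of parallel rounds, with total work $\tilde O(nd)+\mathrm{poly}(k)$. They regard this work as almost tight for $k=n^{o(1)}$, on the grounds that the input has to be read.

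An algorithm that is allowed additive error, however, need not read its whole input. Without privacy, ratio $O(1)$ and additive error $W$ can be obtained from a uniform sample of $\tilde O(nk/W)$ points (see [CS07] and Appendix C.3). At $W=k\sqrt d$ this is only $\tilde O(n\sqrt d)$ coordinates. Any proof that $nd$ reads are needed must therefore use privacy.

We give such a proof for algorithms with *visible access*, meaning that the output and the access pattern are jointly DP. This is the usual requirement when a trusted processor computes on encrypted data held in untrusted storage [ADK+19, CCMS19]. Every DP algorithm can meet it by first reading everything. The question is how much less it can read.

### 1.1 Other Related Work

Private constant-factor clustering was developed in [KS18, GKM20, CNX21, DHS24, AACH27]. The strongest earlier $(\varepsilon,\delta)$-DP lower bound we know is that of Peter, Tsfadia and Ullman [PTU24]. It is $\tilde\Omega(k\sqrt d)$ for constant ratio and decays as the ratio grows. It concerns $k$ output centers and does not depend on how much is read. Blocki, Grigorescu and Mukherjee [BGM21] gave sublinear private clustering algorithms that sample whole points.

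The closest work on reading complexity is by Blocki, Fichtenberger, Grigorescu and Mukherjee [BFGM25]. They construct a problem for which DP forces almost the whole input to be read, even with secret access. Their records are encoded by secret sharing, so reading part of a record is useless. They also observe that, without an encoding, spreading reads over many records lowers sensitivity; our algorithm uses this observation. Menart and Nikolov [MN25] prove mean estimation lower bounds for algorithms that access a subset of whole points. Chen, Song, Özgür and Kairouz [CSOK23] show that *secret* coordinate sampling amplifies privacy in mean estimation.

Private coresets were introduced by Feldman, Fiat, Kaplan and Nissim [FFKN09], and they are an intermediate goal in [CEM+22, Theorems D.1 and D.2]. Ghazi et al. [GGK+26] proved computational hardness for them and record an inefficient upper bound of $\tilde O_\gamma(kd/\varepsilon)$ on the additive error. We know of no earlier high-dimensional lower bound that improves on $k\sqrt d/\varepsilon$ as $\gamma$ decreases.

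### 1.2 Our Results

A *measurement* returns $\langle v,x_i\rangle$ for a chosen index $i$ and vector $v$. A *probe* is a measurement of one coordinate. An algorithm has *budget* $(\rho,\phi)\in(0,1]^2$ if, in expectation, it touches at most $\rho n$ points and makes at most $\phi nd$ measurements. All results hold for both $p=1$ and $p=2$. The constants $c,C>0$ are absolute, and $\tilde O$ hides factors polylogarithmic in $nd/(\varepsilon\delta)$.

**Theorem 1.1.** *Let $k\ge2$, $n\ge Ck$, $d\ge C\log n$, $1\le\alpha\le(c\sqrt d)^p$, $\varepsilon\le1$ and $\delta\le c/(\alpha n)$. Consider an algorithm that is $(\varepsilon,\delta)$-DP with visible access and has budget $(\rho,\phi)$. Suppose it outputs at most $e^{cd}$ centers, whose cost is at most $\alpha\cdot\mathrm{OPT}_k+W$ with probability at least $2/3$. Then*
$$W\ge c\cdot\min\left\{n,\ \frac{k\sqrt d}{\alpha^{1/p}\,\varepsilon\sqrt{\rho\phi}}\right\}.$$

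The algorithm may be adaptive and computationally unbounded. Since a measurement counts as one step, precomputed rotations and linear sketches do not help. The case $\rho=\phi=1$ covers every DP algorithm. It gives the $k\sqrt d$ bound with no logarithmic loss, and extends it to bicriteria solutions with exponentially many centers.

**Theorem 1.2.** *Let $k\le n$, $0<\varepsilon\le 1$, $0<\delta\le1/2$ and $\rho/d\le\phi\le\rho\le1$. There is an algorithm with budget $(\rho,\phi)$ that is $(\varepsilon,\delta)$-DP with visible access and, with probability at least $2/3$, outputs $k$ centers of cost*
$$O(\mathrm{OPT}_k)+\tilde O\left(\frac{k\sqrt d}{\varepsilon\sqrt{\rho\phi}}\right).$$
*It uses only probes, all chosen independently of the data. Its expected running time is $\tilde O(\phi nd+k^{0.01}\rho n)+\mathrm{poly}(k,d,\varepsilon^{-1},\log(n/\delta))$.*

The range of $\phi$ corresponds to reading between $1$ and $d$ coordinates per touched point. Optimizing over $\rho$ gives the following.

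**Corollary 1.3.** *Assume the conditions of Theorem 1.1, with $\alpha$ a sufficiently large constant and $\delta>0$. Let $W=\lambda k\sqrt d/\varepsilon<cn$ with $\lambda\ge1$. Under visible access, additive error $W$ requires*
$$\Omega\left(\frac{nd}{\lambda^2}+\frac{n\sqrt d}{\lambda}\right)$$
*expected measurements, and this many probes suffice for additive error $\tilde O(W)$.*

Take $k=n^{o(1)}$, constant $\varepsilon$ and inverse-polynomial $\delta$ in this range. Then the error of [CEM+22, Theorem 1.1] requires work $n^{1-o(1)}d$ under visible access.

Visibility cannot be dropped from Theorem 1.1. Algorithm 2 of [CEM+22] measures each point in $O(\log k)$ directions and then fetches $\tilde O(\sqrt d/\varepsilon)$ whole points per cluster. This takes only $\tilde O(n+kd^{3/2}/\varepsilon)$ measurements, but the fetches expose the members of small clusters. Theorem 1.1 shows that hiding them forfeits almost the entire saving. For secret access, we prove no lower bound beyond the case $\rho=\phi=1$.

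Our last result shows that relative and additive error must trade off in private coresets.

**Theorem 1.4.** *Let $k\ge3$, $d\ge C\log n$, $d^{-1/2}\le\gamma\le c$, $n\ge k/\gamma^2$, $\varepsilon\le1$ and $\delta\le1/n$. Suppose an algorithm that is $(\varepsilon,\delta)$-DP with visible access and has budget $(\rho,\phi)$ outputs a $(\gamma,W)$-coreset with probability at least $2/3$. Then*
$$W\ge c\cdot\min\left\{\gamma n,\ \frac{k\sqrt d}{\gamma\,\varepsilon\sqrt{\rho\phi}}\right\}.$$
*In particular, the bound with $\rho=\phi=1$ holds for every $(\varepsilon,\delta)$-DP algorithm.*

We do not prove a matching upper bound for coresets.

### 1.3 Technical Overview and Roadmap

**Where the usual argument stops.** Fingerprinting [BUV14, DSS+15, CWZ21] correlates an estimate $\hat\mu$ of a cluster's mean $\mu$ with the noise in each of its points. Accuracy makes the total correlation about $d$. Privacy limits each point's share to $\varepsilon$ times its standard deviation. If only $b$ coordinates of a point are read, we would like that deviation to be $\sqrt b$ instead of $\sqrt d$.

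For general measurements this is false. An algorithm can first compute $\hat\mu$ and then measure every point once in the direction $\hat\mu$. Projecting away heavily measured directions restores the bound on the deviation, but it may also project away $\hat\mu$.

**Testing with a vector field.** We instead correlate the noise with a smoothed, projected version of the vector from $\mu$ to the nearest output center. After integration by parts, the signal is the divergence of this field. It depends on the rank of the projection, and not on which directions were removed. The smoothing costs only the logarithm of the number of centers. Section 3 states the resulting lemma, and Section 4 applies it.

**Matching the bound with probes.** A point read in a few coordinates cannot in general be assigned to a cluster, because one unread coordinate may decide the matter. We split each point into layers according to the magnitude of its coordinates. Dense layers need many points for privacy, but few probes locate each point. Sparse layers need many probes per point, but few points. Section 5 balances the two.

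The proofs are in Appendices A–C.

## 2 Preliminaries

### 2.1 Differential Privacy and Visible Access

A dataset $\mathcal X=(x_1,\dots,x_n)$ is *legal* if its points lie in the unit ball. For a ball of radius $\Lambda$, additive errors scale by $\Lambda^p$. Datasets are *adjacent* if they differ in one point.

**Definition 2.1.** A randomized map $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal X)\in E]\le e^\varepsilon\Pr[\mathcal A(\mathcal X')\in E]+\delta$ for all adjacent legal $\mathcal X,\mathcal X'$ and all events $E$.

**Definition 2.2.** The *access pattern* of a run is the set of measured pairs $(i,v)$, without the answers. An algorithm is *$(\varepsilon,\delta)$-DP with visible access* if the pair (access pattern, output) is $(\varepsilon,\delta)$-DP.

We take algorithms to halt on all inputs, aborting if the answers fit no legal dataset. Privacy, accuracy and budget are required on every legal input, and only on those. We use the Laplace and exponential mechanisms and the basic and advanced composition theorems as in [DR14].

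### 2.2 $k$-Means and $k$-Median Clustering

Write $\mathrm{cost}(\mathcal X;\mathcal C)=\sum_i\mathrm{dist}(x_i,\mathcal C)^p$, and let $\mathrm{OPT}_k$ be its minimum over $|\mathcal C|\le k$. Following [CEM+22], a weighted set $\mathcal Y$ is a *$(\gamma,W)$-coreset* if
$$|\mathrm{cost}(\mathcal Y;\mathcal C)-\mathrm{cost}(\mathcal X;\mathcal C)|\le\gamma\,\mathrm{cost}(\mathcal X;\mathcal C)+W$$
for every set $\mathcal C$ of at most $k$ points in the unit ball.

The upper bound uses the following known results. The first two succeed with constant probability and protect the addition, removal or change of a point in a multiset of at most $n$ points.

**Theorem 2.3** ([CNX21] for $p=2$; [DHS24, AACH27]). *There is an $(\varepsilon,\delta)$-DP algorithm with expected polynomial running time, ratio $O(1)$ and additive error $\tilde O(k\sqrt d/\varepsilon)$.*

**Theorem 2.4** ([CEM+22, Theorem 1.1]). *There is an $(\varepsilon,\delta)$-DP algorithm with ratio $O(1)$ and additive error $\mathrm{poly}(k,d,\varepsilon^{-1},\log(n/\delta))$. On $N$ points it takes time $\tilde O(Nd)+\mathrm{poly}(k,\varepsilon^{-1},\log(n/\delta))$.*

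**Theorem 2.5** ([AI06]; see [CEM+22, Theorem A.14]). *For $O(k)$ points in $\mathbb R^d$, one can build in polynomial time a structure that returns a $20$-approximate nearest neighbor in time $\tilde O(dk^{0.01})$. Each fixed query fails with probability $1/\mathrm{poly}(nd)$.*

## 3 A Lower Bound for Planted Clusters

Both hard instances come from one distribution. Its parameters are a number $T$ of clusters, an expected size $m\ge1$ with $Tm\le n$, a noise level $\sigma\in[d^{-1/2},1]$, and fixed offsets $b_1,\dots,b_T$ of norm at most $1/2$. Put $\theta=1/(100\sqrt d)$ and $\eta=1/400$.

Draw independent standard Gaussian vectors $\mu_1,\dots,\mu_T,g_1,\dots,g_n\in\mathbb R^d$. Give each index $i$ an independent label $t(i)$, equal to each $t\in[T]$ with probability $m/n$ and to $0$ otherwise. Set
$$x_i=\begin{cases}0&t(i)=0,\\ b_{t(i)}+\theta(\mu_{t(i)}+\sigma g_i)&t(i)\ne0.\end{cases}$$
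Let $\mathcal G$ be the event that all the Gaussian vectors have norm at most $2\sqrt d$. It fails with probability at most $2ne^{-d/2}$, and it implies that $\mathcal X$ is legal.

**Lemma 3.1.** *Let $n\ge2$, $d\ge C\log n$, $\varepsilon\le1$ and $\delta\le\sigma/n$. Suppose an algorithm is $(\varepsilon,\delta)$-DP with visible access, has budget $(\rho,\phi)$, and outputs lists $\mathcal L_1,\dots,\mathcal L_T\subset\mathbb R^d$ of size at most $e^{\eta^2d}$ each. If*
$$\frac1T\sum_{t=1}^T\Pr\left[\mathrm{dist}(\mu_t,\mathcal L_t)\le\eta\sqrt d\right]\ge\frac14,$$
*then $m\ge\sigma\sqrt d/(\varepsilon\sqrt{\rho\phi})$.*

When $n\gg Tm$, almost all points are zero, and one measurement per point finds the others. The lemma says that the algorithm cannot exploit this knowledge. Its proof is in Appendix A.

## 4 Lower Bounds for Centers and Coresets

For Theorem 1.1 we plant $k-1$ clusters with $\sigma\approx\alpha^{-1/p}$ and $m\approx W/k$. An accurate solution must place a center near most of them, so its centers form the lists.

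For Theorem 1.4 we plant about $k/2$ groups, each with $h\approx\gamma^{-2}$ nearly orthogonal clusters. Querying a group along a signed sum of its cluster directions changes its cost by a $1/\sqrt h$ fraction. Orthogonal points and signed sums are also behind the non-private coreset size bound of [CLSS22].

We show that the coreset approximately reveals the $h$-dimensional span of most groups. A net of that span has $e^{O(h)}$ points, so it is an admissible list in Lemma 3.1. This is where exponentially long lists are needed. Appendix B contains both proofs.

## 5 A Matching Algorithm

Let $L=\lceil C\log(2nd/(\varepsilon\delta))\rceil$ for a large constant $C$, and set
$$\varepsilon_0=\frac{\varepsilon}{L^2},\quad\delta_0=\frac\delta{L^2},\quad w=\frac{L^7\sqrt d}{\varepsilon_0\sqrt{\rho\phi}},\quad q_0=\frac{L^3}{\varepsilon_0w},\quad\beta=\frac{d\phi}{\rho}\in[1,d].$$
We aim for additive error $\tilde O(kw)$. If $w\ge n$ we output the origin, so assume $w<n$. A *full sample* includes each point independently with probability $q_0$ and reads all its coordinates. Every step uses a fresh sample.

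**Layers.** Let $\bar\ell=\lceil\log_4d\rceil$. Put $I_\ell=[2^{-\ell-1},2^{-\ell}]$ for $0\le\ell<\bar\ell$, and $I_{\bar\ell}=[0,2^{-\bar\ell}]$. For $u\in[-1,1]$ define
$$\psi_\ell(u)=\mathrm{sign}(u)\cdot\mathrm{length}([0,|u|]\cap I_\ell).$$
The layer $x^\ell$ applies $\psi_\ell$ to each coordinate of $x$, and $\Psi(x)=(x^0,\dots,x^{\bar\ell})$. With $s=4^\ell$, the layer of a point in the unit ball has at most $4s$ nonzero entries, each of magnitude at most $s^{-1/2}$.

**Sketches.** A *radius* is a power of two $a\in[1/n,1]$. For each pair $(\ell,a)$ put
$$\pi=\min\left\{1,\frac{L\beta}{sa^2}\right\},\qquad q=q_0\,a\sqrt{s/\pi}.$$
Let $J\subseteq[d]$ contain each coordinate independently with probability $\pi$. The sketch $\Phi(x)\in\mathbb R^L$ is a random-sign Johnson–Lindenstrauss (JL) projection of $\pi^{-1/2}x^\ell|_J$.

The subroutines COUNT and MEDIAN estimate sizes and coordinate-wise medians of disjoint classes. They are defined in Appendix C.1. Clustering a projection and then lifting by coordinate-wise medians follows [CEM+22, Section 6]; here the lifting is done layer by layer.

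---

**Algorithm 1.** Private clustering from one batch of probes.

1. Draw a JL map $\Pi$ into $\mathbb R^L$, clipping its values to radius $2$. Apply Lemma C.4 to the projection of a full sample, obtaining $k$ centers $\mathcal Z$.
2. Let $\mathcal X_j$ be the points whose projections Theorem 2.5 maps to the $j$th center. Use COUNT to get estimates $\hat N_j$ of $N_j=|\mathcal X_j|$.
3. For every layer $\ell$ and radius $a$:
   - (a) On a full sample, apply MEDIAN with cap $L$ to the sketches of each $\mathcal X_j$, obtaining $z_j$.
   - (b) Use COUNT to get estimates $\hat M_j$ of $M_j=|\{x\in\mathcal X_j:\|\Phi(x)-z_j\|\le200a\}|$. Call $j$ *confirmed* if $\hat N_j\ge3w/a$ and $\hat M_j\ge0.7\hat N_j$.
   - (c) Choose a maximal set $A$ of confirmed indices whose $z_j$ are pairwise more than $5000a$ apart. For $v\in A$, let $\mathcal P_v=\{x\in\mathcal X:\|\Phi(x)-z_v\|\le200a\}$. Estimate the sizes of these classes with COUNT.
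   - (d) Sample each point with probability $q$. For a sampled $x_i$, read the coordinates in $J$ and in an independent set $J_i$ of rate $\pi$. The coordinates in $J$ determine its class. Apply MEDIAN with cap $8\pi s+L$ to the entries of $x_i^\ell$ in $J_i$, obtaining $y_v$ for each class $\mathcal P_v$.
   - (e) For each confirmed $j$, choose $v\in A$ with $\|z_j-z_v\|\le5000a$ and record $y_j^{\ell,a}=y_v$.
4. Let $y_j^\ell=y_j^{\ell,a}$ for the smallest $a$ at which $j$ was confirmed in layer $\ell$, or $0$ if there is none.
5. For each $j$, find $u\in[-1,1]^d$ minimizing $\|\Psi(u)-(y_j^\ell)_\ell\|$. Output its projection $\hat c_j$ onto the unit ball.

---

The sets $\mathcal X_j$ and $\mathcal P_v$ are never listed; membership is evaluated only on sampled points. Appendix C gives the analysis.

## A Proof of Lemma 3.1

Fix $t$ for which the probability in the lemma is at least $1/4$. Write $\mu=\mu_t$, $\mathcal L=\mathcal L_t$, $I=\{i:t(i)=t\}$ and $r=\eta\sqrt d$. Let $Y$ consist of the access pattern and $\mathcal L$. Let $R$ be the number of points touched and $Q$ the number of measurements.

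**The test field.** Let $P_i$ be the orthogonal projector onto the span of the vectors measured on $x_i$. Put $H=\sum_{i=1}^nP_i$, so that $\operatorname{tr}H\le Q$. Let $P_*$ project onto the eigenspaces of $H$ with eigenvalue at most $2\operatorname{tr}H/d$. Then $\operatorname{tr}P_*\ge d/2$. For any $f$ in the range of $P_*$, Cauchy–Schwarz gives
$$\sum_{i=1}^n\|P_if\|\le\sqrt{R\cdot f^\top Hf}\le\|f\|\sqrt{2RQ/d}.\tag{1}$$
These matrices depend only on $Y$, because $H$ sums over all points regardless of their labels.

For $\nu\in\mathbb R^d$ and $z\in\mathcal L$, define
$$Z(\nu)=e^{-r^2/2}+\sum_{z\in\mathcal L}e^{-\|z-\nu\|^2/2},\qquad w_z=\frac{e^{-\|z-\nu\|^2/2}}{Z(\nu)},\qquad\omega(\nu)=\sum_{z\in\mathcal L}w_z.$$
If $\mathrm{dist}(\nu,\mathcal L)\le r$, then $\omega(\nu)\ge1/2$. The test field is
$$f_Y(\nu)=P_*\nabla\ln Z(\nu)=P_*\sum_{z\in\mathcal L}w_z(z-\nu).$$

The weights $w_z$, together with $1-\omega$, form a distribution on $|\mathcal L|+1$ outcomes. Its entropy equals $\ln Z+\frac12\sum_zw_z\|z-\nu\|^2+\frac12(1-\omega)r^2$. Since $\ln Z\ge-r^2/2$,
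$$\sum_zw_z\|z-\nu\|^2\le r^2+2\ln(|\mathcal L|+1)\le4r^2.$$
The Hessian of $\ln Z$ is
$$-\omega\,\mathrm{Id}+\sum_zw_z(z-\nu)(z-\nu)^\top-\nabla\ln Z\,(\nabla\ln Z)^\top.$$
Hence $f_Y$ has a bounded Jacobian, and everywhere
$$\|f_Y\|\le2r,\qquad-\operatorname{div}f_Y\ge\omega d/2-4r^2.\tag{2}$$
We now bound the expectation of $S=\sum_{i\in I}\langle f_Y(\mu),P_ig_i\rangle$ from both sides.

**Accuracy.** Condition on the labels, the algorithm's coins, and the points outside $I$. For $i\in I$, measuring $x_i$ is equivalent to measuring $y_i=\mu+\sigma g_i$. Apply Gram–Schmidt to the measurements of each point, in order. Each informative measurement then reveals $\langle u,y_i\rangle$, where the unit vector $u$ is determined by the past and is orthogonal to the earlier directions for $y_i$.

Given $\mu$ and the past, the unrevealed components of the $g_i$ are independent standard Gaussians. This follows by induction from rotation invariance. So the new answer has law $N(\langle u,\mu\rangle,\sigma^2)$. Multiplying these at most $nd$ densities shows that, given the full transcript, $\mu$ has density proportional to
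$$\exp\Big(-\frac{\|\nu\|^2}2-\sum_{i\in I}\frac{\|P_iy_i-P_i\nu\|^2}{2\sigma^2}\Big).$$

At $\nu=\mu$, the gradient of the log-density is $-\mu+\sigma^{-1}\sum_{i\in I}P_ig_i$. The field $f_Y$ is fixed under this conditioning. Integrating by parts and then averaging gives
$$\mathbb ES=\sigma\,\mathbb E\big[\langle f_Y(\mu),\mu\rangle-\operatorname{div}f_Y(\mu)\big].$$
We have $\mathbb E\,\omega(\mu)\ge1/8$ and $\mathbb E\|\mu\|\le\sqrt d$. By (2),
$$\mathbb ES\ge\sigma d\left(\tfrac1{16}-2\eta-4\eta^2\right).\tag{3}$$

**Privacy.** Fix $i\in[n]$. Form $\mathcal X'$ by redrawing $(t(i),g_i)$, and let $Y'$ be the result of running the algorithm on $\mathcal X'$. Then $(\mu,\mathcal X',Y')$ has the same law as $(\mu,\mathcal X,Y)$ and is independent of the original $(t(i),g_i)$.

Condition on all labels and Gaussian vectors, including the redrawn ones. Using the original $g_i$, put
$$F(y)=\langle f_y(\mu),P_i(y)g_i\rangle,$$
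so that $|F|\le2r\|g_i\|$. Let $\Delta=\delta$ if both datasets are legal, and $\Delta=1$ otherwise. We claim that
$$\mathbb EF(Y)\le\mathbb EF(Y')+2\varepsilon\,\mathbf 1[\mathcal X'\text{ legal}]\,\mathbb E|F(Y')|+4r\|g_i\|\Delta.\tag{4}$$
If $\Delta=1$, this follows from the bound on $|F|$. Otherwise, apply DP to the positive and negative parts of $F$ and use $1-e^{-\varepsilon}\le e^\varepsilon-1\le2\varepsilon$.

Multiply (4) by $\mathbf 1[t(i)=t]$ and take expectations. By independence, the first term on the right vanishes, and the second is at most
$$2\varepsilon\,\frac mn\,\mathbb E\big[\mathbf 1[\mathcal X\text{ legal}]\,\|P_if_Y(\mu)\|\big].$$
By Cauchy–Schwarz, the third is at most $4r\sqrt d\,(m\delta/n+2\sqrt n\,e^{-d/4})$.

Now sum over $i$. On each legal input, $\mathbb E\sqrt{RQ}\le n\sqrt{\rho\phi d}$. Also $m\delta\le\sigma$ and $2n^{3/2}e^{-d/4}\le d^{-1/2}\le\sigma$. Using (1) and (2),
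$$\mathbb ES\le4\sqrt2\,\eta\,\varepsilon m\sqrt{d\rho\phi}+8\eta\sigma d.\tag{5}$$
For $\eta=1/400$ we have $\frac1{16}-10\eta-4\eta^2\ge\frac1{32}\ge4\sqrt2\,\eta$. So (3) and (5) give $\sigma d\le\varepsilon m\sqrt{d\rho\phi}$. $\square$

## B Proofs for Centers and Coresets

### B.1 Proof of Theorem 1.1

Put $\kappa=\eta/100$ and $c_1=\kappa^2/1280$. Use the planted distribution with zero offsets and
$$T=k-1,\qquad\sigma=c_1\alpha^{-1/p},\qquad m=\max\left\{400,\frac{32W}{\kappa^2T}\right\}.$$
For small enough $c$, we have $\sigma\sqrt d>400$ and $\delta\le\sigma/n$. If $Tm>n$, then $n\ge400k$ implies $W>\kappa^2n/32$, and we are done. So assume $Tm\le n$.

Let $V=\sum_{i:t(i)\ne0}(\theta\sigma\|g_i\|)^p$. The centers $0,\theta\mu_1,\dots,\theta\mu_T$ show that $\mathrm{OPT}_k\le V$. By Markov's inequality, $V\le20Tm\sigma^p$ with probability at least $0.95$.

Call a cluster *small* if it has fewer than $m/2$ points. By Chebyshev's inequality this has probability at most $4/m\le0.01$. So with probability at least $0.96$, at most $T/4$ clusters are small. With probability at least $1/2$, both of these events hold, $\mathcal G$ holds, and the output $\mathcal C$ meets its cost guarantee. Assume this happens.

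Call cluster $t$ *missed* if $\mathrm{dist}(\theta\mu_t,\mathcal C)>\kappa$. Let $U$ be the number of points in missed clusters. By the triangle inequality,
$$\kappa^2U\le2\,\mathrm{cost}(\mathcal X;\mathcal C)+2V\le2W+4\alpha V\le2W+80c_1Tm\le\kappa^2Tm/8.$$
Thus at most $T/4$ clusters are missed without being small. At least $T/2$ clusters are therefore not missed.

Since $\kappa/\theta=\eta\sqrt d$, the lists $\mathcal L_t=\mathcal C/\theta$ satisfy the hypothesis of Lemma 3.1. It gives $m\ge\sigma\sqrt d/(\varepsilon\sqrt{\rho\phi})>400$. Hence $W=\kappa^2Tm/32$, which is the claimed bound. $\square$

### B.2 Proof of Corollary 1.3

Let $Q$ bound the expected number of measurements. We may assume $Q\le nd$. The algorithm then has budget $\rho=\min\{1,Q/n\}$ and $\phi=Q/(nd)$. Theorem 1.1 gives $\rho\phi=\Omega(\lambda^{-2})$. The two upper bounds on $\rho$ yield the two terms.

For the upper bound, apply Theorem 1.2. Take $(\rho,\phi)=(1,\lambda^{-2})$ if $\lambda\le\sqrt d$, and $(\rho,\phi)=(\sqrt d/\lambda,\ 1/(\lambda\sqrt d))$ otherwise. $\square$

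### B.3 Proof of Theorem 1.4

Let $\xi>0$ be a small constant, fixed below. The constants in $O(\cdot)$ do not depend on $\xi$, and $c,C$ are chosen after $\xi$. Set
$$K=\left\lfloor\frac{k-1}2\right\rfloor,\qquad h=\left\lfloor\frac{\xi^2}{\gamma^2}\right\rfloor,\qquad m=\max\left\{\xi^{-2},\frac W{\xi K\sqrt h}\right\},\qquad E=Km\sqrt h.$$
Then $\xi^{-2}\le h\le\xi^2d$. If $Khm>n$, then $n\ge k/\gamma^2$ forces $m$ to equal its second term, so $W>\xi n/\sqrt h\ge\gamma n$. Assume from now on that $Khm\le n$.

**The instance.** Choose $b_1,\dots,b_K$ of norm $1/2$ at pairwise distance at least $1/2$. Random directions work, since $d\ge C\log n$. Plant $T=Kh$ clusters indexed by $(j,l)\in[K]\times[h]$, with offset $b_j$ and $\sigma=1$. A point of group $j$ is $x_i=b_j+y_i/100$, where $y_i=(\mu_{t(i)}+g_i)/\sqrt d$.

Let $N_{jl}$ be the cluster sizes, $N_j=\sum_lN_{jl}$ and $N=\sum_jN_j$. Let $M_j$ have columns $\mu_{jl}/\sqrt d$. Let $G_j$ have rows $g_i/\sqrt d$ for $i$ in group $j$.

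For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie in $\sqrt a\pm(\sqrt b+u)$, except with probability $2e^{-u^2/2}$ [DS01]. Together with concentration of Gaussian norms and Markov's inequality, this shows that the following all hold with probability at least $0.98$:

- The event $\mathcal G$ holds, and $|\|y_i\|^2-2|\le\xi$ for every planted point.
- Each $M_j$ is within $2\xi$, in operator norm, of a matrix $O_j$ with orthonormal columns.
- Each $\|G_j\|\le2+\sqrt{N_j/d}$.
- $\sum_{j,l}(N_{jl}-m)^2\le100Khm$, and hence $N=O(Khm)$.

With probability at least $1/2$, the output $\mathcal Y$ is also a coreset. Assume all of this.

**The cost function.** For unit vectors $u=(u_1,\dots,u_K)$, let $\mathcal C_u=\{0\}\cup\{b_j\pm u_j/100:j\in[K]\}$. A point of group $j$ is served by one of that group's two centers. With $s_i=|\langle u_j,y_i\rangle|$, its cost times $100^p$ is
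$$(1+\|y_i\|^2-2s_i)^{p/2}=(1+\|y_i\|^2)^{p/2}-\kappa_ps_i+O(\xi s_i+s_i^2),\tag{6}$$
where $\kappa_2=2$ and $\kappa_1=1/\sqrt3$. For $p=1$ this is Taylor's theorem, since the base is at least $(\|y_i\|-1)^2\ge0.1$.

Let $s_i'=|\langle u_j,\mu_{t(i)}\rangle|/\sqrt d$. Uniformly in $u$,
$$\|s-s'\|_2^2\le\sum_j\|G_j\|^2=O(K+N/d)=O(\xi^2Km).$$
Therefore $\|s-s'\|_1\le\sqrt N\,\|s-s'\|_2=O(\xi E)$.

For $e\in\{1,2\}$ we have $\|s'\|_e^e=\sum_{j,l}N_{jl}|(M_j^\top u_j)_l|^e$. By Cauchy–Schwarz, replacing every $N_{jl}$ by $m$ changes this by $O(\sqrt{Khm}\cdot\sqrt K)=O(\xi E)$. It follows that
$$\|s\|_1=m\sum_j\|O_j^\top u_j\|_1+O(\xi E)=O(E),\qquad\|s\|_2^2=O(Km+\xi E)=O(\xi E).$$
The coreset's own error is $O(\gamma N)+W=O(\xi E)$. Summing (6), there are a number $A$ and an absolute constant $C_1$ such that
$$\Big|100^p\,\mathrm{cost}(\mathcal Y;\mathcal C_u)-A+\kappa_pm\sum_j\|O_j^\top u_j\|_1\Big|\le C_1\xi E\quad\text{for all }u.\tag{7}$$

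**Extracting lists.** From $\mathcal Y$ alone, choose a number $A'$ and $d\times h$ matrices $O_j'$ with orthonormal columns that satisfy (7). If there are none, output empty lists. This is post-processing, and under our assumptions a choice exists.

Since $2h<d$, we can take each $u_j$ orthogonal to the columns of both $O_j$ and $O_j'$. This shows $|A-A'|\le2C_1\xi E$. Hence for all $u$,
$$\sum_j\left(\|O_j^\top u_j\|_1-\|O_j'^\top u_j\|_1\right)\le8C_1\xi K\sqrt h.$$

Now take $u_j=O_j\chi_j/\sqrt h$ with $\chi_j$ uniform in $\{\pm1\}^h$. Then $\|O_j^\top u_j\|_1=\sqrt h$. Let $e_j$ be the mean squared distance from the columns of $O_j$ to the column space of $O_j'$. Then
$$\mathbb E\|O_j'^\top u_j\|_1\le\sqrt{h\,\mathbb E\|O_j'^\top u_j\|_2^2}=\sqrt{h(1-e_j)}\le\sqrt h\,(1-e_j/2).$$
So the average of the $e_j$ is at most $16C_1\xi$. For at least half the pairs $(j,l)$, the vector $\mu_{jl}/\sqrt d$ is therefore within $2\xi+\sqrt{32C_1\xi}$ of the unit ball of the column space of $O_j'$.

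Let $\mathcal L_{jl}$ be $\sqrt d$ times an $(\eta/2)$-net of that ball, of size at most $(5/\eta)^h$. Fix $\xi$ so that $2\xi+\sqrt{32C_1\xi}\le\eta/2$ and $\xi^2\ln(5/\eta)\le\eta^2$. Lemma 3.1 now gives $m\ge\sqrt d/(\varepsilon\sqrt{\rho\phi})>\xi^{-2}$. Thus
$$W=\xi Km\sqrt h\ge\frac{c\,k\sqrt d}{\gamma\,\varepsilon\sqrt{\rho\phi}}.\qquad\square$$

## C Proof of Theorem 1.2

Here *with overwhelming probability* means with failure probability at most $(2nd)^{-C'}$, for a constant $C'$ as large as we need. A *public* rule is a function of a single point, determined by earlier private outputs and by coins independent of the data.

### C.1 Layers, Counts and Medians

**Lemma C.1.** *For $x,y\in[-1,1]^d$, we have $\|x-y\|/8\le\|\Psi(x)-\Psi(y)\|\le\|x-y\|$.*

*Proof.* It suffices to treat one coordinate. The differences $|\psi_\ell(x)-\psi_\ell(y)|$ sum to $|x-y|$, which gives the upper bound.

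At least half of the interval between $x$ and $y$ lies on one side of zero. Say this part is $[u,v]\subseteq[0,1]$. If it meets the interiors of at most two $I_\ell$, one of them holds half its length. Otherwise, let $I_\ell$ be the highest one whose interior it meets. Then $[u,v]$ contains $I_{\ell+1}$, which has length $2^{-\ell-2}\ge v/4$. In both cases some layer changes by at least $|x-y|/8$. $\square$

COUNT takes disjoint classes defined by a public rule. It counts each class in a full sample, adds Laplace noise of scale $2/\varepsilon_0$, and divides by $q_0$.

**Lemma C.2.** *For each fixed set of sampled indices, COUNT is $\varepsilon_0$-DP. With overwhelming probability, each class size $N$ is estimated to within $(N+w)/100$.*

*Proof.* The histogram has sensitivity $2$. By Bernstein's inequality and the Laplace tail, the error is $O(\sqrt{NL/q_0}+L/(\varepsilon_0q_0))=O((N+w)/L)$. $\square$

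MEDIAN takes the following inputs:

- a public rule giving each point a class (or none) and a vector in $\mathbb R^D$, where $D$ and the entries are bounded by $\mathrm{poly}(n,d,L)$;
- public estimates $\hat N_j$ of the class sizes $N_j$, and a cap $B\ge1$;
- a fresh random selection of entries, in which each entry is selected with probability $\tau$, independently across points.

Round all values toward zero to multiples of $1/(nD)$. A point contributes its selected nonzero entries if it has at most $B$ of them, and contributes nothing otherwise. For class $j$ and coordinate $l$, form the signed measure
$$\nu_{jl}=\tau\hat N_j[0]+\sum_o\big([o]-[0]\big),$$
where $[o]$ is a unit mass at $o$ and the sum is over the contributed values. Choose the $l$th output coordinate $u$ from the grid by the exponential mechanism with parameter $\varepsilon_1=\varepsilon_0/\sqrt{BL}$, minimizing the score
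$$\max\{\nu_{jl}((-\infty,u)),\ \nu_{jl}((u,\infty))\}.$$

**Lemma C.3.** *For each fixed selection, MEDIAN is $(\varepsilon_0,\delta_0)$-DP. Suppose that, with overwhelming probability, no point exceeds the cap. Then the following holds with overwhelming probability for every class with $|\hat N_j-N_j|\le0.02N_j$ and $\tau N_j\ge L^2\sqrt B/\varepsilon_0$. Whenever $90\%$ of its vectors lie within distance $r$ of a vector $z$, its output is within $2(r+1/n)$ of $z$.*

*Proof.* Changing one point affects at most $2B$ score functions, each by at most $1$. Advanced composition gives privacy.

Consider a half-line with endpoint on the grid. If it excludes $0$, its measure is the number of contributed values in it. If it includes $0$, its measure is $\tau\hat N_j$ minus the number of contributed values outside it. By Chernoff and union bounds, its measure divided by $\tau N_j$ is within $0.03$ of the fraction of the class's rounded values that it contains.

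A true median thus has score at most $0.53\tau N_j$. The exponential mechanism loses $O(L/\varepsilon_1)\le0.01\tau N_j$. So in every coordinate $l$, at most $60\%$ of the class lies strictly on either side of the output $u_l$.

We finish with the usual argument for coordinate-wise medians (cf. [CEM+22, Lemma E.2]). For each $l$, at least $30\%$ of the rounded vectors $y$ satisfy both $\|y-z\|\le r+1/n$ and $|y_l-z_l|\ge|u_l-z_l|$. Summing over $l$ gives $0.3\|u-z\|^2\le(r+1/n)^2$. $\square$

### C.2 Fast Clustering in Low Dimension

The next lemma is needed only for the running time. For the bound on probes, Theorem 2.3 can be used in its place.

**Lemma C.4.** *For $N\le n$ points in a ball of radius $2$ in $\mathbb R^L$, there is an $(\varepsilon_0,\delta_0)$-DP algorithm that, with probability at least $0.9$, has ratio $O(1)$ and additive error $\tilde O(k/\varepsilon_0)$. Its expected time is $\tilde O(Nk^{0.01})+\mathrm{poly}(k,L,\varepsilon^{-1})$.*

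*Proof.* We first find $O(k)$ centers with this guarantee. Each call below stands for the union of a constant number of independent runs, so that it succeeds with probability $0.99$. The privacy budget is split among the $O(1)$ runs. Let $V=\mathrm{poly}(k,L,\varepsilon^{-1})\ge1$ bound the additive error of Theorem 2.4 for $O(k)$ centers in dimension $L+1$. Put $a=1/(kV)$.

Run Theorem 2.4 to get centers $G_1$. Let $g(y)$ be the $20$-approximate nearest neighbor of $y$ in $G_1$. Call $y$ *near* if $\|y-g(y)\|\le a$, and *far* otherwise. If $\mathrm{OPT}_k\ge V$, then $G_1$ already has cost $O(\mathrm{OPT}_k)$. For the accuracy analysis we may therefore assume $\mathrm{OPT}_k<V$. Then at most $T_0=O(V/a^2)$ points are far.

Run Theorem 2.3 on the first $T_0$ far points to get $G_2$. Changing one input point changes this multiset by at most one removal and one addition.

For the near points, join members of $G_1$ at distance at most $4a$. Number the connected components, and pick a member $u_t$ of component $t$. If $g(y)$ lies in component $t$, map $y$ to $(y-u_t,\,3at)\in\mathbb R^{L+1}$. The images lie in a ball of radius $O(ak)$.

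All near points within distance $a$ of a given optimal center belong to one component. Move that center with the component, and move each member of $G_1$ with its own component. This gives $k+|G_1|$ centers of cost at most $\mathrm{OPT}_k$ on the images. Theorem 2.4, run with this many centers, returns cost $O(\mathrm{OPT}_k)+V\cdot O(ak)^p=O(\mathrm{OPT}_k+1)$.

Map each returned center $(v,v')$ back to $v+u_t$, where $t$ is the index closest to $v'/(3a)$. Call the result $G_3$. A near point that was served within distance $a$ is served at least as well by $G_3$. Any other near point is served at least as well by $G_1$.

So $G=G_1\cup G_2\cup G_3$, projected into the ball, has $O(k)$ points and cost $O(\mathrm{OPT}_k)+\tilde O(k/\varepsilon_0)$. We reduce to $k$ centers as in [KS18] and [CEM+22, Lemma C.1]. Move each point to a $20$-approximate nearest neighbor in $G$, add Laplace noise to the counts, truncate them at zero, and run a non-private $O(1)$-approximation. The noise changes every cost by $\tilde O(k/\varepsilon_0)$, and the triangle inequality gives the guarantee. $\square$

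### C.3 Analysis of Algorithm 1

**Budget:** The algorithm draws at most $L^2$ samples. Since $s\le4d$, $a\le1$ and $\beta\le d$,
$$a\sqrt{s/\pi}\le\frac{4d}{\sqrt\beta},\qquad a\sqrt{\pi s}\le\sqrt{L\beta}.$$
We have $q_0=L^{-4}\sqrt{\rho\phi/d}$ and $\beta=d\phi/\rho$. Substituting, and using $\rho\le d\phi$,
$$q_0\le\phi/L^4,\qquad q\le4\rho/L^4,\qquad q\pi\le\phi/L^{3.5}.$$
In expectation, a full sample touches $q_0n$ points and makes $q_0nd$ probes. Step 3(d) touches at most $qn$ points and makes at most $2q\pi nd$ probes. The totals are at most $\rho n$ and $\phi nd$.

**Runtime:** Samples can be drawn in time nearly proportional to their size, and each probe takes $\tilde O(1)$ time to process. Each sampled point needs $O(1)$ calls to Theorem 2.5 in dimension $L$. This includes testing membership in the classes $\mathcal P_v$. A sketch within $200a$ of $z_v$ is more than $4800a$ from every other $z_{v'}$ with $v'\in A$, so a $20$-approximate search finds $v$.

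The scores in MEDIAN are constant between consecutive support points of $\nu_{jl}$, so the exponential mechanism takes near-linear time in the number of contributed values. Step 5 separates into one-dimensional piecewise quadratic problems. With Lemma C.4, this gives the stated time.

**Privacy:** The samples and the sets $J,J_i$ can be drawn before any data is read, so the access pattern is independent of the data. Fix them, along with the coins of the JL maps and nearest neighbor structures. What remains is an adaptive composition of at most $L^2$ mechanisms. Each is $(\varepsilon_0,\delta_0)$-DP by Lemmas C.2–C.4. Hence the pattern and the output are jointly $(\varepsilon,\delta)$-DP.

**Accuracy:** We assume that Lemma C.4 succeeds and that all events of overwhelming probability occur. This has probability at least $2/3$.

*The partition.* The map $\Pi$ preserves distances among the data points and the origin up to a factor of $2$. Restricting centers to data points loses a constant factor, so $\mathrm{OPT}_k(\Pi\mathcal X)=O(\mathrm{OPT}_k(\mathcal X))$. Let $\mathcal S$ be the sample in Step 1. Apply Bernstein's inequality and a union bound over $k$-subsets of an $n^{-2}$-net of the ball of radius $2$. For all sets $\mathcal C$ of $k$ centers in that ball,
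$$\left|q_0^{-1}\mathrm{cost}(\Pi\mathcal S;\mathcal C)-\mathrm{cost}(\Pi\mathcal X;\mathcal C)\right|\le\tfrac12\mathrm{cost}(\Pi\mathcal X;\mathcal C)+\tilde O(k/q_0).$$
Therefore $\mathrm{cost}(\Pi\mathcal X;\mathcal Z)=O(\mathrm{OPT}_k)+\tilde O(kw)$.

For each nonempty $\mathcal X_j$, let $c_j\in\mathcal X_j$ be the point whose projection is closest to the $j$th center. Every $x\in\mathcal X_j$ satisfies $\|x-c_j\|\le80\,\mathrm{dist}(\Pi x,\mathcal Z)$. So
$$\sum_j\sum_{x\in\mathcal X_j}\|x-c_j\|^p=O(\mathrm{OPT}_k)+\tilde O(kw).\tag{8}$$

*The sketches.* Fix $(\ell,a)$ and data points $x,y$, and let $\Delta=\|x^\ell-y^\ell\|$. If $\pi<1$, then $\pi^{-1}\|(x^\ell-y^\ell)|_J\|^2$ is a sum of independent terms in $[0,4a^2/L]$ with mean $\Delta^2$. By Chernoff bounds it lies between $\Delta^2/2-a^2$ and $2\Delta^2+a^2$. If $\pi=1$ it equals $\Delta^2$. The JL map adds a factor of at most $\sqrt2$ in norm, so
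$$\|\Phi(x)-\Phi(y)\|\le2\Delta+2a,\qquad\Delta\le2\|\Phi(x)-\Phi(y)\|+2a.\tag{9}$$

*Confirmed classes are large.* If $j$ is confirmed at radius $a$, Lemma C.2 gives $N_j\ge2.9w/a$ and $M_j\ge0.6N_j$. In particular, $|\mathcal P_v|\ge w/a$ for every $v\in A$, and this size is estimated to within $2\%$.

In Step 3(d), a sampled point has at most $4\pi s$ selected nonzero entries in expectation. So with overwhelming probability none exceeds the cap $B=8\pi s+L$. Since $\pi s\ge1$, we have $B\le9L\pi s$. With $\tau=q\pi$,
$$\tau|\mathcal P_v|\ge L^3\sqrt{\pi s}/\varepsilon_0\ge L^2\sqrt B/\varepsilon_0.$$
Thus Lemma C.3 applies to every $\mathcal P_v$. It also applies in Step 3(a) to every class with $N_j\ge w$.

*Recovering one layer.* Fix $j$ with $N_j\ge4w$. Let $r_{j\ell}\le2$ be the average of $\|x^\ell-c_j^\ell\|$ over $\mathcal X_j$. Let $a^*$ be the smallest radius that is at least $\max\{r_{j\ell}/2,\,4w/N_j\}$. Then $a^*=O(r_{j\ell}+w/N_j)$. By Markov's inequality, at least $90\%$ of $\mathcal X_j$ satisfies $\|x^\ell-c_j^\ell\|\le20a^*$. Call these points the *core*.

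At radius $a^*$, inequality (9) puts the sketches of the core within $42a^*$ of $\Phi(c_j)$. Lemma C.3 puts $z_j$ within $86a^*$ of $\Phi(c_j)$. So $M_j\ge0.9N_j$, and Lemma C.2 shows that $j$ is confirmed at $a^*$.

Step 4 therefore uses some radius $a\le a^*$. At that radius $M_j\ge0.6N_j$, so some core point $x$ has $\|\Phi(x)-z_j\|\le200a$. Let $v$ be the index chosen in Step 3(e). All sketches of $\mathcal P_v$ lie within $5400a$ of $\Phi(x)$. By (9), the $\ell$th layers of its points lie within $O(a)$ of $x^\ell$. By Lemma C.3, so does $y_v$. Hence
$$\|y_j^\ell-c_j^\ell\|=O(a^*)=O(r_{j\ell}+w/N_j).$$

*Combining the layers.* Let $r_j$ be the average of $\|x-c_j\|$ over $\mathcal X_j$. Minkowski's inequality and Lemma C.1 give $\sum_\ell r_{j\ell}^2\le r_j^2$. So $(y_j^\ell)_\ell$ is within $O(r_j+\sqrt L\,w/N_j)$ of $\Psi(c_j)$. By the choice in Step 5 and Lemma C.1,
$$\|\hat c_j-c_j\|=O(r_j+\sqrt L\,w/N_j).$$
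Jensen's inequality and $w\le N_j$ now give
$$\sum_{x\in\mathcal X_j}\|x-\hat c_j\|^p=O\Big(\sum_{x\in\mathcal X_j}\|x-c_j\|^p+Lw\Big).$$
A class with $N_j<4w$ costs at most $16w$. Summing over $j$ and using (8), the total cost is $O(\mathrm{OPT}_k)+\tilde O(kw)$. $\square$
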